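# Induced Matrices Are Enough: From the Distance Between Logits to the Distance Between Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Leblanc, Rasolomanana and Armenta attach to a neural network and an input a matrix whose rows sum to the logits. They prove that the distance between two such matrices is at least the distance between the logits. We replace the logits by the inputs. Our main result concerns *gated networks*, which may use ReLU, GELU, SiLU and Mish activations, max-pooling and softmax attention. For every such architecture and every choice of weights, the matrix determines the input up to a bounded number of possibilities, provided that no input coordinate is switched off. Near almost every such input, the part of the matrix that the logits do not see moves at least proportionally to the input. For fully connected networks with generic weights and at least two outputs, we remove the finite ambiguity. For wide smooth ones, the matrix map is bi-Lipschitz on every compact set. Our method also extends the invariance of the matrices under isomorphisms to arbitrary pairs of gated networks, whose logits may agree on a set of any dimension.

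## 1 Introduction

A forward pass on an input $x\in\mathbb R^d$ defines a quiver representation [AJ], which contracts to a matrix $M(x)$ [ABHR]. Leblanc, Rasolomanana and Armenta [LRA] proposed this matrix as a replacement for hidden activations. They showed that it is invariant under isomorphisms of networks (their Theorem 4.2). They also showed (their Theorem 4.5) that the logits $\Psi(x)\in\mathbb R^k$ satisfy

$$\|M(y)-M(x)\|_\infty\ge\|\Psi(y)-\Psi(x)\|_{\max},\qquad \|\mathrm{vec}(M(y)-M(x))\|_1\ge\|\Psi(y)-\Psi(x)\|_p. \tag{1}$$

These inequalities say nothing about a perturbation that preserves the logits. With $784$ pixels and $10$ classes, at least $774$ independent directions do so to first order. Moreover, (1) can be an equality for all $x,y$ (Section 5.1). An improvement valid for all weights must therefore use some property of the activations.

The property we use is that common activations have the form $z\gamma(z)$, where $\gamma$ is built from step functions, exponentials and Gaussian integrals. The matrix is obtained by freezing the factors $\gamma$. We show that these factors can also be treated as constants when bounding the dimension of the solution set of a linear system.

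We obtain four results.

1. For all gated architectures and all weights, the matrix map is boundedly finite-to-one on live inputs. Near almost every live input, the matrix distance dominates the input distance (Theorem 4.3, our main result).
2. For generic fully connected networks with two active neurons per layer, almost every input is separated quantitatively from all other inputs (Theorem 4.4).
3. For generic smooth networks of hidden width at least $3d+1$ with $k\ge2$, we have $\|M(y)-M(x)\|\ge c\|y-x\|$ for all pairs in a compact set (Theorem 4.5).
4. Along a set of codimension $r$ where two gated networks have equal logits, their matrices differ by rank at most $r$, outside a set of smaller dimension (Theorem 4.2).

## 2 Previous Work

The closest work after [LRA] is by Armenta [Ar]. He assumes that the quotients $f(z)/z$ are locally constant, as for ReLU. He then proves that the matrix at a regular input depends only on the germ of $\Psi$, and that it determines this germ at a given input with nonzero coordinates. He also splits a matrix displacement into a part visible in the logits and an invisible part, and analyses it within and across linear regions. We use his splitting and his bias column. To our knowledge, lower bounds by the input distance have not been proved beyond the piecewise linear case, which is elementary (Remark 4.1).

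In [LRA] the contraction is described as losing no information. This fails for arbitrary representations: with one input, two hidden neurons and one output, only the sum of the two path products survives. Recovering $x$ therefore needs an argument.

The quotient $f(z)/z$ also underlies layer-wise relevance propagation [ACOG]. Freezing attention weights and activation factors is used by Golden [Go]. Dependence on the network function alone is called implementation invariance in [STY].

Our transcendence lemma follows Ax's proof of the functional Schanuel theorem [Ax], with the connection-form viewpoint of [BCFN] applied to the affine group. Error functions were treated by differential algebra in [SSC]. We prove the version we need and claim no novelty for that method. Theorem 4.5 uses Whitney's projection argument and a general position lemma of the kind found in [So, AGARD].

## 3 Mathematical Background: Notation and Basic Facts

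Let $Q$ be a finite acyclic quiver with a bias vertex $0$, input vertices $1,\dots,d$ and $k$ output vertices. Put $\hat x=(1,x_1,\dots,x_d)^T$. Given weights $W_\alpha$ and activations $f_q(z)=z\gamma_q(z)$, with $\gamma_q=1$ at the outputs, the forward pass is

$$a_0=1,\qquad a_j=x_j,\qquad p_q=\sum_{t(\alpha)=q}W_\alpha g_\alpha a_{s(\alpha)},\qquad a_q=f_q(p_q).$$

In an ordinary network $g_\alpha=1$. To include attention and pooling, we allow $g_\alpha$ to be a function of the activations of earlier vertices.

Let $\mathbf e_0,\dots,\mathbf e_d$ be the standard row vectors, and define

$$G_j=\mathbf e_j\ \ (0\le j\le d),\qquad G_q=\gamma_q(p_q)\sum_{t(\alpha)=q}W_\alpha g_\alpha G_{s(\alpha)},\qquad m_q=G_q\,\mathrm{diag}(\hat x).$$

Stacking the rows of the output vertices gives $G(x)$ and the **induced matrix** $M(x)=G(x)\,\mathrm{diag}(\hat x)$. For ordinary networks this is the matrix of [LRA], with the biases collected in column $0$. By induction $a_q=G_q\hat x$, so $\Psi(x)=M(x)\mathbf 1$.

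From now on norms are Euclidean (Frobenius for matrices). The **invisible part** of $M$ is $M^\perp=M-\frac1{d+1}\Psi\mathbf 1^T$. Orthogonality gives the identity of [Ar],

$$\|M(y)-M(x)\|^2=\tfrac1{d+1}\|\Psi(y)-\Psi(x)\|^2+\|M^\perp(y)-M^\perp(x)\|^2. \tag{2}$$

An input $x$ is **live** if none of the columns $1,\dots,d$ of $G(x)$ is zero. Coordinates of $x$ itself may vanish.

We now define the class of networks. A **primitive** is either the step function $\mathbf 1_{z>0}$ or a function $E:\mathbb R\to\mathbb R$ with

$$E'=R'e^{P},\qquad P,R\in\mathbb R[z],\quad P\text{ nonconstant},\quad \deg R\le\deg P. \tag{3}$$

Examples are $\exp$ and the Gaussian distribution function $\Phi$. A **chain** on $\mathbb R^m$ is a sequence

$$\theta_i=E_i(u_i),\qquad u_i=S_i(z,\theta_1,\dots,\theta_{i-1}),$$

where the $E_i$ are primitives and the $S_i$ are semialgebraic functions, possibly discontinuous. A **gate** is a semialgebraic function of the members of a chain. Thus $z$ enters a gate only through primitives.

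A network is **gated** if all $\gamma_q$ and $g_\alpha$ are gates. The following activations qualify, and they may be mixed.

| Activation | Gate $\gamma(z)$ |
|---|---|
| ReLU, leaky ReLU | $\lambda+(1-\lambda)\mathbf 1_{z>0}$ |
| GELU | $\Phi(z)$ |
| SiLU | $1/(1+e^{-z})$ |
| Mish | $((1+e^z)^2-1)/((1+e^z)^2+1)$ |

Softmax attention weights and max-pooling selectors are gates too. Concatenating chains shows that, in a gated network, $\gamma_q(p_q)$ and $g_\alpha$ are gates in $(W,x)$. For fixed $W$, all entries of $G$ are gates in $x$.

"Definable" refers to the Pfaffian closure of the real field. This structure is o-minimal and defines all primitives [Sp], hence all the objects attached to a gated architecture. The domain of any definable map has a finite partition into analytic cells on which the map is analytic [LS]. We also use these standard facts [vdD].

- Definable surjections have definable sections.
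- The finite members of a definable family have bounded size.
- Definable maps do not increase dimension, and $\dim(\overline X\setminus X)<\dim X$ for nonempty $X$.
- A definable set of dimension $0$ is finite. A definable subset of $\mathbb R^m$ either has interior, or has dimension less than $m$ and measure zero.

## 4 Theoretical Results

The results on gated networks rest on one proposition. For constant coefficients its first part is linear algebra. The proofs omitted here are in Appendix B.

**Proposition 4.1.**

1. *Let $A$ be a matrix of gates on $\mathbb R^m$ with $m+1$ columns. Then*
$$\dim\{z: A(z)\hat z=0,\ \operatorname{rank}A(z)\ge r\}\le m-r.$$
2. *Let $\sum_\mu c_\mu(z)z^\mu$ be a polynomial whose coefficients are gates. The set where it vanishes while some $c_\mu$ does not has dimension less than $m$.*

We first compare two networks. They need not be isomorphic, share a quiver, or compute the same function.

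**Theorem 4.2.** *Let $(\Psi,M)$ and $(\Psi',M')$ come from two gated networks with the same $d$ and $k$, and with arbitrary weights.*

1. *For every $r\ge1$,*
$$\dim\{x:\Psi(x)=\Psi'(x),\ \operatorname{rank}(M(x)-M'(x))\ge r\}\le d-r.$$
2. *On the set where $\Psi_i=\Psi_j$ and $\Psi'_i=\Psi'_j$, the row differences $M_i-M_j$ and $M'_i-M'_j$ are linearly dependent outside a set of dimension at most $d-2$.*

*Proof.* Apply Proposition 4.1(1) to $G-G'$, and then to the matrix whose two rows are the corresponding row differences of $G$ and $G'$. Multiplication by $\mathrm{diag}(\hat x)$ does not increase rank. ∎

Linear networks attain both bounds. For $r=1$, part 1 says that at almost every input the matrices agree if and only if the logits do. This extends the germ invariance of [Ar] to all gated networks. Part 2 needs only a common piece of decision boundary.

We now turn to one network and two inputs. Like (1), the next theorem makes no assumption on the weights, the training or the task.

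**Theorem 4.3.** *For every gated architecture there is an integer $N$ such that the following hold for all weights.*

1. *For every live $x$, the set $Z_x=\{y\text{ live}: M^\perp(y)=M^\perp(x)\}$ has at most $N$ elements. In particular, $M$ is at most $N$-to-one on live inputs.*
2. *For almost every live $x$ there is $c>0$ such that, for all live $y$,*
$$\|M(y)-M(x)\|^2\ \ge\ \tfrac1{d+1}\|\Psi(y)-\Psi(x)\|^2+c\,\min\{1,\operatorname{dist}(y,Z_x)^2\}. \tag{4}$$
*For all $y$ near such an $x$, (4) holds with last term $c\|y-x\|^2$.*
3. *Suppose that all $\gamma_q$ and $g_\alpha$ are analytic. Then for every live $x$ there are $c,\nu>0$ such that (4) holds for all $y$ near $x$, with last term $c\|y-x\|^\nu$.*

*Proof of part 1.* Put $c_{ij}=M_{ij}(x)-M_{i0}(x)$. Every $y\in Z_x$ satisfies

$$G_{ij}(y)\,y_j-\big(G_{i0}(y)+c_{ij}\big)=0\qquad(1\le i\le k,\ 1\le j\le d).$$

This is a system $A(y)\hat y=0$ with gate coefficients. Since $y$ is live, each $j$ has an index $i$ with $G_{ij}(y)\ne0$. These $d$ equations give an invertible diagonal submatrix, so $\operatorname{rank}A(y)\ge d$. By Proposition 4.1, $Z_x$ has dimension $0$ and is finite. The sets $Z_x$ form a definable family indexed by $(W,x)$, so their size is bounded. ∎

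All norms on the matrix space are equivalent. Hence, near almost every live input, each right-hand side in (1) can be replaced by its maximum with $c'\|y-x\|$ for some $c'>0$.

One cannot always take $N=1$, since a single SiLU neuron without bias is not injective. Generic weights remove the ambiguity. Below, an **MLP** is an ordinary, layered, fully connected network with biases and at least one hidden layer. The biases count as weights.

**Theorem 4.4.** *Consider a gated MLP with $k\ge2$. For almost all weights, and almost every $x$ at which each hidden layer has at least two nonzero activations, there is $c>0$ such that*

$$\|M(y)-M(x)\|\ge c\,\min\{1,\|y-x\|\}\qquad\text{for all }y\in\mathbb R^d. \tag{5}$$

For GELU, SiLU and Mish, the condition on the activations holds for almost all $(W,x)$ as soon as all widths are at least $2$, however large $d$ is.

**Remark 4.1.** For ReLU, a direct argument gives (5) for almost all weights, with one constant for all $x$ that have an active neuron in each hidden layer. There are finitely many activation patterns $D$, and each gives a matrix $G_D$ of polynomials in $W$. Suppose that $D$ has an active neuron in each hidden layer. Then the entries of $G_D$ in columns $1,\dots,d$ are nonzero polynomials. If $D'\ne D$, take a neuron where they differ, in the deepest layer possible. A path from the bias through this neuron and then through active neurons contributes a monomial to exactly one of the two bias columns. So, for generic weights, columns $1,\dots,d$ give (5) within a pattern, and the bias column gives it across patterns.

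For wide smooth networks there are no exceptional inputs, and the activation need not be gated.

**Theorem 4.5.** *Let $f\not\equiv0$ be analytic on $\mathbb R$ with $f(0)=0$, and suppose that $f'/f$ is not a rational function. Extend $\gamma(z)=f(z)/z$ analytically to $0$. Consider an MLP with activation $f$, hidden widths at least $3d+1$, and $k\ge2$. For almost all weights, $M$ is an injective immersion of $\mathbb R^d$. Consequently, for every compact $X\subset\mathbb R^d$ there are $c,C>0$ with*

$$c\,\|y-x\|\le\|M(y)-M(x)\|\le C\,\|y-x\|\qquad\text{for all }x,y\in X.$$

This covers GELU, SiLU, Mish, tanh and sine. The upper bound shows that the order of the lower bound is optimal.

## 5 Discussion

### 5.1 The Role of the Hypotheses

Take $f(z)=z^2$ and the network $\frac14\big(f(x_1+x_2)-f(x_1-x_2)\big)=x_1x_2$. Its matrix is $(0,\frac12x_1x_2,\frac12x_1x_2)$. Both inequalities in (1) are equalities for all $x,y$, and $M$ is constant on hyperbolas of live inputs. So Theorem 4.3 fails for arbitrary activations. Liveness cannot be dropped either, as a network that ignores a coordinate shows.

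For softplus, $f(z)=\log(1+e^z)$, we have $f(f(x))=f(x-\log2)+\log2$. The network on the left has bias column $0$. The one on the right has bias column $(1-f(z)/z)\log2\ne0$, where $z=x-\log 2\ne0$. So Theorem 4.2 also fails for arbitrary activations.

### 5.2 Hidden Activations

If the first hidden layer of an MLP has width $n<d$, all hidden activations are constant along affine subspaces of dimension at least $d-n$. By Theorem 4.4 the matrix can still determine the input. Conversely, the hidden activations of a gated network are Lipschitz near almost every input. So, near almost every live input, the matrix distance dominates their distance up to a constant.

### 5.3 Limitations

The constants are not explicit, and we make no claim about the performance of adversarial example detectors. Layer normalization of the signal and SwiGLU products are not covered. We do not know whether the width $3d+1$ in Theorem 4.5 can be replaced by an absolute constant.

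## 6 Conclusion

The inequalities of [LRA] show that the induced matrix retains at least the logits. For gated networks it retains the live input itself, up to finite ambiguity for all weights, and exactly for generic MLPs under the conditions above. At the same time, it is determined almost everywhere by the network function.

## References

- [ABHR] M. Armenta, T. Brüstle, S. Hassoun, M. Reineke. Double framed moduli spaces of quiver representations. arXiv:2109.14589.
- [ACOG] M. Ancona, E. Ceolini, C. Öztireli, M. Gross. Towards better understanding of gradient-based attribution methods for deep neural networks. ICLR, 2018.
- [AGARD] T. Amir, S. Gortler, I. Avni, R. Ravina, N. Dym. Neural injective functions for multisets, measures and graphs via a finite witness theorem. NeurIPS, 2023.
- [AJ] M. Armenta, P.-M. Jodoin. The representation theory of neural networks. arXiv:2007.12213.
- [Ar] M. Armenta. Hidden activations are not enough I: Knowledge matrices as higher representations. arXiv:2609.34166.
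- [Ax] J. Ax. On Schanuel's conjectures. *Ann. of Math.* 93 (1971).
- [BCFN] D. Blázquez-Sanz, G. Casale, J. Freitag, J. Nagloo. A differential approach to Ax–Schanuel, I. arXiv:2102.03384.
- [BM] E. Bierstone, P. Milman. Semianalytic and subanalytic sets. *Publ. Math. IHÉS* 67 (1988).
- [Go] J. Golden. Equivalent linear mappings of large language models. arXiv:2505.24293.
- [LRA] S. Leblanc, A. Rasolomanana, M. Armenta. Hidden activations are not enough: A general approach to neural network predictions. arXiv:2409.13163.
- [LS] J.-M. Lion, P. Speissegger. Analytic stratification in the Pfaffian closure of an o-minimal structure. *Duke Math. J.* 103 (2000).
- [Ro] M. Rosenlicht. On Liouville's theory of elementary functions. *Pacific J. Math.* 65 (1976).
- [So] E. Sontag. For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. *J. Nonlinear Sci.* 12 (2002).
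- [Sp] P. Speissegger. The Pfaffian closure of an o-minimal structure. *J. Reine Angew. Math.* 508 (1999).
- [SSC] M. Singer, B. Saunders, B. Caviness. An extension of Liouville's theorem on integration in finite terms. *SIAM J. Comput.* 14 (1985).
- [STY] M. Sundararajan, A. Taly, Q. Yan. Axiomatic attribution for deep networks. ICML, 2017.
- [vdD] L. van den Dries. *Tame Topology and O-minimal Structures.* Cambridge University Press, 1998.

## Appendix A: A Transcendence Lemma

Let $B\subset\mathbb R^s$ be an open ball, and let $\mathcal K$ be the fraction field of the ring of complex-valued real analytic functions on $B$. The partial derivatives $\partial_1,\dots,\partial_s$ are derivations of $\mathcal K$ whose common constants are $\mathbb C$.

**Lemma A.1.** *Let $u_1,\dots,u_n:B\to\mathbb R$ be analytic, with Jacobian of rank $s$ at some point. Let $E_i,P_i,R_i$ satisfy (3). Put $\theta_i=E_i(u_i)$, $\varepsilon_i=e^{P_i(u_i)}$ and $K=\mathbb C(\theta_1,\varepsilon_1,\dots,\theta_n,\varepsilon_n)$. Then $\operatorname{trdeg}_K K(u_1,\dots,u_n)\ge s$.*

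*Proof.* We work in the space $\Omega$ of Kähler differentials of $\mathcal K$ over $\mathbb C$, with exterior derivative $\mathrm d$. We use three facts.

- **(D1)** The transcendence degree over $\mathbb C$ of finitely many elements equals the dimension of the $\mathcal K$-span of their differentials.
- **(D2)** If $\sum c_i\,\mathrm dy_i/y_i=\mathrm dv$ with $c_i\in\mathbb C$, then $v\in\mathbb C$. This is [Ro, Proposition 4], after writing the $c_i$ as integer combinations of $\mathbb Q$-independent numbers.
- **(D3)** Each $\partial_l$ gives a contraction $\iota_l$ with $\iota_l\,\mathrm dh=\partial_lh$. The operator $L_l=\iota_l\mathrm d+\mathrm d\iota_l$ satisfies $L_l(h\omega)=(\partial_lh)\omega+hL_l\omega$.

Discard the constant $u_i$, which contribute nothing.

*Step 1: the forms.* Put $w_i=P_i(u_i)$, $v_i=R_i(u_i)$ and

$$\omega_i=\frac{\mathrm d\varepsilon_i}{\varepsilon_i}-\mathrm dw_i,\qquad \xi_i=\mathrm d\theta_i-\varepsilon_i\,\mathrm dv_i-\theta_i\omega_i.$$

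By the chain rule, every $\iota_l$ kills $\omega_i$ and $\xi_i$. Since $\mathrm dw_i\wedge \mathrm dv_i=0$, we have

$$\mathrm d\omega_i=0,\qquad \mathrm d\xi_i=\omega_i\wedge\xi_i. \tag{6}$$

Hence every $L_l$ kills these forms too. By (D2), $\omega_i\ne0$.

Choose a basis $(\omega_j)_{j\in J}$ of the span of the $\omega_i$. Complete it by $(\xi_i)_{i\in I}$ to a basis of the span $\mathcal N$ of all the forms. Applying $L_l$ to the expansion of any $\omega_r$ or $\xi_r$ in this basis shows that its coefficients lie in $\mathbb C$.

Let $H$ be the span of the $\mathrm d\varepsilon_j$ for $j\in J$ and the $\mathrm d\theta_i$ for $i\in I$. We show that $H$ contains every $\mathrm d\varepsilon_r$ and $\mathrm d\theta_r$.

*Step 2: the exponentials.* Write $\omega_r=\sum_Jc_j\omega_j$. By (D2), $w_r-\sum c_jw_j$ is constant. Therefore $\mathrm d\varepsilon_r/\varepsilon_r=\sum c_j\,\mathrm d\varepsilon_j/\varepsilon_j\in H$.

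*Step 3: the integrals.* Write $\xi_r=\sum_Ic_i\xi_i+\beta$, where $\beta$ is a $\mathbb C$-combination of the $\omega_j$. Applying $\mathrm d$ and using (6) gives

$$\sum_{i\in I}c_i(\omega_r-\omega_i)\wedge\xi_i+\omega_r\wedge\beta=0.$$

The $\xi_i$ with $i\in I$ are independent modulo the $\omega_j$. So $\omega_i=\omega_r$ whenever $c_i\ne0$, and $\beta=\kappa\omega_r$ with $\kappa\in\mathbb C$.

Keep only the indices with $c_i\ne0$. For these, (D2) shows that $w_i-w_r$ is constant, so $\varepsilon_i=\mu_i\varepsilon_r$ with $\mu_i\in\mathbb C$. Set

$$w=w_r,\qquad v=v_r-\sum c_i\mu_iv_i,\qquad h=\frac{\theta_r-\sum c_i\theta_i+\kappa}{\varepsilon_r}.$$

The relation $\xi_r-\sum c_i\xi_i-\kappa\omega_r=0$ reads $\mathrm d(h\varepsilon_r)-\varepsilon_r\,\mathrm dv-h\varepsilon_r\omega_r=0$, that is,

$$\mathrm dh+h\,\mathrm dw=\mathrm dv. \tag{7}$$

Each $u_i$ occurring in $v$, including $u_r$, satisfies $P_i(u_i)=w+\text{const}$ and is algebraic over $\mathbb C(w)$. By (7) and (D1), so is $h$. Thus (7) is an identity of meromorphic differentials on the compact Riemann surface of the field generated by $h$ and these $u_i$.

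Suppose that $h$ has a pole of order $a\ge1$ at some point. There are two cases.

- If $w$ is regular there, so are the $u_i$ and $v$. The left side of (7) has a pole of order $a+1$, and the right side has none.
- If $w$ has a pole of order $b\ge1$, then $v$ has a pole of order at most $b$, because $\deg R_i\le\deg P_i$. The left side has a pole of order $a+b+1$, and the right side one of order at most $b+1$.

Both cases are impossible, so $h$ is constant. Hence $\mathrm d\theta_r=\sum c_i\,\mathrm d\theta_i+h\,\mathrm d\varepsilon_r\in H$.

*Step 4: counting.* By (D1), $\operatorname{trdeg}_{\mathbb C}K\le|I|+|J|=\dim\mathcal N$. The span of all $\mathrm du_i,\mathrm d\theta_i,\mathrm d\varepsilon_i$ has dimension $\operatorname{trdeg}_{\mathbb C}K(u)$. The map $(\iota_1,\dots,\iota_s)$ sends it onto $\mathcal K^s$, by the rank hypothesis, and kills its subspace $\mathcal N$. Therefore

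$$\operatorname{trdeg}_{\mathbb C}K(u)\ge\dim\mathcal N+s\ge\operatorname{trdeg}_{\mathbb C}K+s.\qquad∎$$

## Appendix B: Proofs

### Proof of Proposition 4.1

We start with an observation. If $y_1,\dots,y_n$ and $v=S(y)$ are analytic on a ball, with $S$ semialgebraic, then $v$ is algebraic over $\mathbb R(y)$. Indeed, the graph of $S$ is a finite union of sets, each given by one equation $\Pi(y,v)=0$ and some strict inequalities. At every point of such a set $\Pi(y,\cdot)\not\equiv0$, because a graph contains no vertical interval. One of these sets contains $(y,v)$ on a subset of the ball of positive measure. Its equation then holds identically.

Let $Z$ be the set in part 1 or part 2. We may assume that it is nonempty, of dimension $s$. If $s=0$ there is nothing to prove, since $A\hat z=0$ forces $\operatorname{rank}A\le m$. So let $s\ge1$, and express all the given gates through one chain $\theta_i=E_i(u_i)$.

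By analytic cell decomposition, there is an analytic embedding $z:B\to Z$ of an $s$-dimensional ball along which all $u_i$, all $\theta_i$ and the given gates are analytic. The step functions in the chain are then constant on $B$.

Apply Lemma A.1 to the remaining pairs $(u_i,E_i)$ together with the pairs $(z_j,\exp)$. Let $K$ be the field of the lemma, and let $K'$ be generated over $K$ by the given gates. By the observation, $K'$ is algebraic over $K$, and every $u_i$ is algebraic over $K(z)$. Hence

$$\operatorname{trdeg}_{K'}K'(z_1,\dots,z_m)\ge s. \tag{8}$$

In part 1, $A$ has rank at least $r$ over $K'$. Since $A\hat z=0$, deleting column $0$ does not change the rank. So $r$ of the $z_j$ are affine functions over $K'$ of the others, and (8) gives $s\le m-r$.

In part 2, $z$ satisfies a nonzero polynomial over $K'$, and (8) gives $s\le m-1$. ∎

### Proof of Theorem 4.3, parts 2 and 3

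**Lemma B.1.** *Let $X\subset\mathbb R^d$ and $T:X\to\mathbb R^n$ be definable, and let $T$ have finite fibres. For almost every $x\in X$ there is $c>0$ such that*

$$\|T(y)-T(x)\|\ge c\min\{1,\operatorname{dist}(y,T^{-1}(T(x)))\}\qquad\text{for all }y\in X.$$

*Proof.* The fibres have bounded size. Listing them lexicographically, with repetition where needed, gives definable sections $\psi_1,\dots,\psi_N:T(X)\to X$ that cover every fibre. Partition $T(X)$ into analytic cells on which all $\psi_i$ are analytic. These cells have dimension at most $d$.

Call a point *good* if it lies in a $d$-dimensional cell and in the closure of no other cell. The remaining points form a set of dimension less than $d$. Its preimage is the union of its images under the $\psi_i$, and so has measure zero.

Suppose that $T(x)$ is good. Near $T(x)$, the set $T(X)$ is an embedded submanifold on which the $\psi_i$ are analytic. So there are $\delta,L>0$ such that all $\psi_i$ are $L$-Lipschitz within distance $\delta$ of $T(x)$. If $\|T(y)-T(x)\|<\delta$, choose $i$ with $y=\psi_i(T(y))$. Then

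$$\|y-\psi_i(T(x))\|\le L\|T(y)-T(x)\|.$$

Take $c=\min(\delta,1/L)$. ∎

For part 2, apply the lemma to $M^\perp$ on the live inputs, using part 1, and substitute in (2). Almost every live input is interior to the set of live inputs. Since $Z_x$ is finite, $\operatorname{dist}(y,Z_x)=\|y-x\|$ for $y$ near $x$.

For part 3, the live inputs form an open set. By part 1, the analytic function $y\mapsto\|M^\perp(y)-M^\perp(x)\|^2$ has an isolated zero at $x$. Łojasiewicz's inequality [BM, §6] says that such a function is at least $c\|y-x\|^\nu$ near $x$. Conclude by (2). ∎

### Proof of Theorem 4.4

Call a neuron *active* if it is an output neuron or has nonzero activation. Its gate is then nonzero. Let $U$ be the definable set of $(W,x)$ at which every non-input layer has at least two active neurons.

For $j\ge1$, entry $j$ of $m_q$ is $x_j$ times a sum over the paths from $j$ to $q$. Distinct paths give distinct monomials in $W$, and the coefficients are products of gates in $(W,x)$. On $U$, if $q$ is active, some coefficient is nonzero. By Proposition 4.1(2), we may remove a definable null set from $U$ and assume:

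$$\text{for every active }q,\text{ the entries }1,\dots,d\text{ of }m_q(W,x)\text{ are nonzero.} \tag{9}$$

We claim that, for almost every $(W,x)\in U$, the only preimage of $M(x)$ is $x$. Suppose not. Definable choice and cell decomposition give an open box $B\subset U$ on which the set of active neurons is fixed, and a continuous map $y:B\to\mathbb R^d$ with $y\ne x$ and $M(y)=M(x)$.

We prove by downward induction on the layer that

$$m_q(W,y)=m_q(W,x)\quad\text{on }B\text{, for every neuron }q\text{ of the layer.} \tag{10}$$

This holds for the output layer. Assume it for layer $\ell\ge1$, and choose active neurons $q\ne q'$ there. Starting from any point of $B$, vary only the incoming weights $w$ and the bias $b$ of $q$.

The function $m_{q'}(W,\cdot)$ does not change. By (9) and (10), $y$ is live for the subnetwork that outputs $a_{q'}$ and lies in a fixed fibre of its matrix map. This fibre is finite by Theorem 4.3(1). Being continuous, $y$ is constant under the variation.

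Put $u=\sum_rw_rm_r(x)$ and $u'=\sum_rw_rm_r(y)$, where $r$ runs over layer $\ell-1$. The rows $m_r(x)$ and $m_r(y)$ do not depend on $(w,b)$. By (9) and (10), the vectors $u+b\mathbf e_0$ and $u'+b\mathbf e_0$ are proportional, and $u\wedge\mathbf e_0\ne0$. As $b$ ranges over an interval, we get

$$u\wedge u'=0,\qquad (u-u')\wedge\mathbf e_0=0.$$

The first equation gives $u'=\lambda u$, and the second gives $\lambda=1$. This holds for an open set of $w$, so $m_r(x)=m_r(y)$ for every $r$. The induction is complete.

At the input layer, (10) says $x_j\mathbf e_j=y_j\mathbf e_j$ for all $j$. So $x=y$, a contradiction, and the claim follows.

By Fubini's theorem, for almost every $W$, both the claim and (9) hold at almost every $x$ satisfying the hypothesis. Lemma B.1, applied to $M$ on the live inputs, gives (5) for live $y$. If $y$ is not live, one of the columns $1,\dots,d$ of $M(y)$ vanishes. Then $\|M(y)-M(x)\|$ is at least the smallest norm of these columns in $M(x)$, which is positive by (9). ∎

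### Proof of Theorem 4.5

**Lemma B.2.** *Let $X\subset\mathbb R^s$ be open and let $F:X\times\mathbb R^p\to\mathbb R^r$ be analytic. Suppose that the values of $F(\xi,\cdot)$ span $\mathbb R^r$ for every $\xi\in X$. If $n\ge s+r$, then for almost every $(t_1,\dots,t_n)$, the vectors $F(\xi,t_1),\dots,F(\xi,t_n)$ span $\mathbb R^r$ for all $\xi\in X$ simultaneously.*

*Proof.* Spanning fails exactly when, for some $\xi$ and some unit vector $\eta$, the function $\phi=\eta\cdot F(\xi,\cdot)$ vanishes at every $t_i$. This function is analytic and not identically zero. So at each $t_i$ there is a multi-index $\mu_i$ with $\partial^{\mu_i}\phi(t_i)=0$ and $\nabla\partial^{\mu_i}\phi(t_i)\ne0$.

For fixed $(\mu_i)$, these conditions define a submanifold of codimension $n$ in the space of $(\xi,\eta,t_1,\dots,t_n)$. Its dimension is $s+r-1+np-n<np$, so its projection to $\mathbb R^{np}$ has measure zero. There are countably many choices of $(\mu_i)$. ∎

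We choose the weights layer by layer. All exceptional sets are $\sigma$-compact, so Fubini's theorem applies. Note that neither $\gamma'/\gamma=f'/f-1/z$ nor $\gamma$ is rational.

*Step 1: the earlier layers.* For a given layer, let $a(x)$ be its activation vector. Let $\Gamma(x)$ consist of columns $1,\dots,d$ of the matrix with rows $G_q(x)$, for $q$ in that layer. We claim that, for almost all weights and for the input layer and every hidden layer, $a$ is an injective immersion and $\Gamma(x)$ has rank $d$ for all $x$.

This is clear for the input layer. Assume it for one layer. For a neuron of the next layer with parameters $t=(w,b)$, put $p_x=w\cdot a(x)+b$. A dot will denote the derivative at $x$ in a direction $v\ne0$. If $x\ne y$, then $p_x$ and $p_y$ are independent linear forms in $(w,b)$. Also, $\dot p_x$ is a nonzero linear form in $w$. So Lemma B.2 applies to

$$f(p_x)-f(p_y)\ \text{ on }\{x\ne y\},\qquad f'(p_x)\dot p_x\ \text{ on }\{(x,v):v\ne0\},\qquad \gamma(p_x)\,w^T\Gamma(x)\ \text{ on }\mathbb R^d.$$

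Width $2d+1$ suffices in all three cases, and the claim follows.

*Step 2: the last hidden layer.* Let $a$ and $\Gamma$ belong to the preceding layer, and let $H(x)$ be the matrix of its rows $m_r(x)$. A neuron of the last hidden layer has row

$$m(x)=\gamma(p_x)\big(w^TH(x)+b\mathbf e_0\big).$$

Fix a nonempty $S\subset\{1,\dots,d\}$ with $s$ elements. Let $X_S$ be the set of pairs $(x,y)$ with $x\ne y$ whose supports have union $S$. Let $Y_S$ be the set of pairs $(x,v)$ with $v\ne0$ whose supports have union $S$. Both sets are open in $\mathbb R^{2s}$.

Put $F=m(x)-m(y)$ on $X_S$ and $F=\dot m(x)$ on $Y_S$. In both cases $F$ takes values in $\mathbb R^{S\cup\{0\}}$. We show that, for each fixed pair, its values span this space. Let $\eta\in\mathbb R^{S\cup\{0\}}$ annihilate them, and consider the linear form $\ell_x=w^TH(x)\eta+b\eta_0$.

On $X_S$ we have $\gamma(p_x)\ell_x=\gamma(p_y)\ell_y$ for all $(w,b)$. Suppose that $\ell_x\ne0$ at some point. Move from that point along a line on which $p_y$ is constant and $p_x$ is not. This expresses $\gamma$ as a quotient of affine functions, which is impossible. So $\ell_x\equiv0$, and likewise $\ell_y\equiv0$. Thus $\eta_0=0$. Since $\Gamma$ has rank $d$, we get $x_j\eta_j=y_j\eta_j=0$ for all $j$, so $\eta=0$.

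On $Y_S$ we have $\gamma'(p_x)\dot p_x\ell_x+\gamma(p_x)\dot\ell_x=0$. Suppose that $\ell_x\not\equiv0$. Fix $w$ with $\dot p_x\ne0$ and $\ell_x(w,\cdot)\not\equiv0$, and vary $b$. This makes $\gamma'/\gamma$ rational, which is impossible. So $\ell_x\equiv0$, and then $\dot\ell_x\equiv0$. The first identity gives $\eta_0=0$ and $x_j\eta_j=0$ for all $j$. The second then reads $\Gamma(x)(v_j\eta_j)_j=0$. Again $\eta=0$.

The layer has $n\ge3d+1\ge2s+(s+1)$ neurons. Let $\Delta(\xi)$ be the $n\times(s+1)$ matrix whose rows are their vectors $F$. By Lemma B.2, for almost all weights, $\Delta(\xi)$ has rank $s+1$ at every point $\xi$ of every $X_S$ and $Y_S$.

*Step 3: the output layer.* Let $V\in\mathbb R^{k\times n}$ be the output weights. The output biases cancel in differences and derivatives. So $M$ fails to be an injective immersion only if $V\Delta(\xi)=0$ for some $\xi$ in some $X_S$ or $Y_S$. Over each of these sets, the pairs $(\xi,V)$ with this property form a manifold of dimension

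$$2s+kn-k(s+1)<kn,$$

because $k\ge2$. Hence the exceptional $V$ form a set of measure zero.

Finally, let $X$ be compact. The upper bound holds because $M$ is $C^1$. If the lower bound failed, there would be $x_i\ne y_i$ in $X$ with $\|M(y_i)-M(x_i)\|/\|y_i-x_i\|\to0$. Pass to a subsequence along which $x_i$, $y_i$ and $(y_i-x_i)/\|y_i-x_i\|$ converge. Distinct limits of $x_i$ and $y_i$ contradict injectivity, and equal limits contradict the immersion property. ∎
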